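\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Preserving Network Weights at Finite Consensus Accuracy:\\
Limit, Rate, and Near-Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a consensus network can perturb their states to hide their weights, but they must still reach the correct consensus value. This paper bounds what any local mechanism can hide, with no restriction on adaptivity, noise distribution or running time. We consider a known, strongly connected directed graph in which at least two nodes have in-degree two or more. The row-stochastic weights range over a small neighborhood of a generic matrix, the initial state is generic, the nodes share no secrets, and the adversary knows the mechanism and sees all states. At consensus accuracy $\epsilon$, differential privacy with a fixed budget and a small additive slack can cover weight changes of size at most $(\log(1/\epsilon))^{-1/2+o(1)}$, at all but one of those nodes. This holds even if only changes that preserve the consensus value are to be hidden. On $d$-connected graphs with $n$ nodes of in-degree $d$, the least information disclosed beyond an unavoidable statistic is $(n(d-1)/2+o(1))\log\log(1/\epsilon)$. Both limits rest on an inequality for the product of the inference errors at two nodes. One-lag noise with a decaying gain attains both rates. Its state deviation decays polynomially in the time $T$, while the error of every estimator remains at least of order $1/\sqrt{\log T}$. Finally, a mechanism based on $2$-adic arithmetic shows that the error inequality must depend on the amount of information disclosed.
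\end{abstract}

\section{Introduction}

In a consensus network, each node repeatedly averages the states of its neighbors. The matrix of averaging weights, called the topology, records who relies on whom and how strongly. An observer of the states can often reconstruct this matrix \cite{mateos} and use it to choose targets for an attack. The nodes therefore have reason to perturb their updates, provided that the outcome of their cooperation is unaffected.

For the privacy of initial states, both designs and obstructions are known. Telescoping noise preserves the exact average \cite{mo}, whereas differential privacy is incompatible with exact convergence \cite{nozari}. That obstruction comes from inputs with different consensus values. It says little about the topology, since a continuum of topologies share each consensus value.

For the privacy of the topology, the literature analyzes particular mechanisms. Katewa \emph{et al.} \cite{katewa} add output noise to obtain differential privacy. Liell-Cock \emph{et al.} \cite{liell} mask the weights of an opinion model and compute an information matrix for that mask. Liu \emph{et al.} \cite{liu} show that standard distributed solvers disclose the local equations. The closest work is that of Li, Wang, He, Chen and Guan \cite{li}, who ask how slowly the inference error can be made to decay while the state deviation vanishes. They study the ordinary least squares (OLS) estimator and find that noise with one-lag time dependence leaves it with a persistent error. This does not constrain other estimators. Later designs use feedback in place of noise \cite{li25,li26}. The observer in \cite{li26} does not know the design, and the case of an informed observer is left open there.

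This paper takes up the question of \cite{li} for arbitrary local mechanisms and an informed adversary. There are two difficulties. First, a mechanism may be nonlinear, discontinuous and arbitrarily long, so there is no likelihood to differentiate and no useful bound for a single step. Second, each further digit of accuracy costs very little privacy, and one has to prove that these costs add up. Section~\ref{sec:arith} shows that they do not always do so.

Our results assume a known, strongly connected graph with at least two nodes of in-degree two or more, weights in a small neighborhood of a generic matrix, a generic initial state, and no shared secrets. Write $\epsilon$ for the consensus accuracy and $K=\log(1/\epsilon)$.

\begin{itemize}
\item (\textit{Limit}) Every accurate mechanism discloses the solution of a Poisson equation. Let $\cL$ be the information it discloses beyond this. We prove that certain inference errors at any two nodes of in-degree at least two have a product of order at most $(\cL+\log K)/K$ (Theorem~\ref{th:main}).

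\item (\textit{Rate}) With a fixed privacy budget and a small additive slack, at most one such node can protect weight changes larger than order $\sqrt{\log K/K}$ (Theorem~\ref{th:radius}). Moreover, $\cL$ grows at least like $\log K$. On $d$-connected, $d$-regular graphs with $n$ nodes, the sharp coefficient is $n(d-1)/2$ (Theorem~\ref{th:leak}). These two bounds hold for every accurate local mechanism.

\item (\textit{Design}) Adding a decaying gain to the noise of \cite{li} attains that coefficient and protects changes of order $1/\sqrt K$. It forces an error of order $1/\sqrt{\log T}$ on every estimator (Theorem~\ref{th:design}). A second, arithmetic mechanism shows that $\cL$ cannot be removed from Theorem~\ref{th:main} (Theorem~\ref{th:arith}).
\end{itemize}

Several ingredients are classical. Public discussion preserves the independence of private data \cite{ahlswede}, and the related rectangle property underlies the characterization of privately computable finite functions \cite{kushilevitz}. We also use the perturbation formula for Markov chains \cite{schweitzer}, the parametrization of lines by pairs of points as in \cite{drury}, the velocity averaging estimate \cite{golse}, and the link between generic ranks and disjoint paths \cite{hendrickx}. The logarithm in our design is the one found by Lai and Robbins for stochastic approximation \cite{lai}. The arithmetic mechanism uses Dixon's lifting \cite{dixon}. The main new argument is the proof of Lemma~\ref{le:lines}.

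Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:metric} defines the metrics. Section~\ref{sec:limit} establishes the limits, Section~\ref{sec:design} presents the two mechanisms, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Graph Basics and Notations}

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ nodes, without self-loops. An edge $(i,j)$ means that $i$ listens to $j$. Put $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$, $d_i=|\mathcal N_i|$ and $\mathcal V_2=\{i:d_i\ge2\}$. The graph is \emph{$d$-regular} if all in-degrees $d_i$ equal $d$. It is \emph{$d$-connected} if it stays strongly connected after the removal of any set of fewer than $d$ nodes. Bidirectional rings, tori, hypercubes and complete graphs have both properties.

We write $\one$ for the all-ones vector, $e_j$ for a unit vector, $\ind_S$ for the indicator of an event, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Logarithms are natural. Relative entropy is denoted by $\KL$ and mutual information by $I(\cdot\,;\cdot)$.

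\subsection{System Model}

The ideal dynamics are $x_{t+1}=Wx_t$, with a public initial state $x_0\in\mathbb R^n$. Node $i$ knows the $i$-th row $w_i^\T$ of $W$.

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is public and strongly connected, and $|\mathcal V_2|\ge2$. The matrix $W$ is row-stochastic, and $w_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$.
\end{assumption}

The ideal state tends to $c(W)\one$, where $c(W)=\pi^\T x_0$ and $\pi=\pi(W)>0$ is the stationary distribution. Define
\begin{equation}
R(W)=I-W+\tfrac1n\one\one^\T,\qquad h(W)=R(W)^{-1}x_0,\qquad g_j(W)=R(W)^{-1}e_j .
\end{equation}
The matrix $R$ is invertible because $\pi^\T R=\frac1n\one^\T$ and the kernel of $I-W$ is spanned by $\one$. The same identity gives
\begin{equation}\label{eq:basic}
\tfrac1n\one^\T h=c,\qquad \tfrac1n\one^\T g_j=\pi_j,\qquad (I-W)h=x_0-c\one,\qquad (I-W)g_j=e_j-\pi_j\one .
\end{equation}
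We call $h$ the \emph{potential}. Up to a multiple of $\one$, it is the accumulated disagreement $\sum_{t\ge0}(W^tx_0-c\one)$.

Row $i$ can vary in the $d_i$-dimensional space $\mathcal T_i$ of zero-sum vectors supported on $\mathcal N_i\cup\{i\}$. Vectors are \emph{independent on $\mathcal T_i$} if the linear forms they define on $\mathcal T_i$ are linearly independent.

\begin{lemma}\label{le:generic}
Under Assumption~\ref{as:graph}, Lebesgue-almost every pair $(W,x_0)$ has the following properties.
\begin{itemize}
\item[i)] The entries of $h$ are distinct. For $i\in\mathcal V_2$ and $j\ne i$, the vectors $h$ and $g_j$ are independent on $\mathcal T_i$.
\item[ii)] If $\mathcal G$ is $d$-connected and $d$-regular, then for each $i$, any $d$ of the vectors $h$ and $g_j$ $(j\neq i)$ are independent on $\mathcal T_i$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:generic}.
\end{proof}

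\begin{assumption}\label{as:set}
The topology belongs to the public set
\[
\cW=\{W:\ w_i-w_i^\circ\in\mathcal T_i,\ \|w_i-w_i^\circ\|\le\varrho\ \text{ for all } i\}.
\]
The pair $(W^\circ,x_0)$ has the properties in Lemma~\ref{le:generic}, and $\varrho>0$ is sufficiently small in terms of this pair.
\end{assumption}

Since $\varrho$ is small, those properties hold uniformly within distance $2\varrho$ of the nominal rows, even if $h$ and the $g_j$ are evaluated at different matrices. The letter $C$ denotes positive constants that may depend on $\cW$ and $x_0$. In the lower bounds they do not depend on the mechanism or its running time.

\subsection{Topology Inference and Preservation}

A \emph{local mechanism} is any update rule
\begin{equation}\label{eq:mech}
x_{t+1}^i=\phi_t^i(w_i,\xi_i,x_0,\dots,x_t),\qquad 0\le t<T,
\end{equation}
where the $\phi_t^i$ are Borel functions and the private random seeds $\xi_1,\dots,\xi_n$ are independent of each other and of $W$. Thus the perturbation $x_{t+1}-Wx_t$ may be adaptive, correlated in time and dependent on the weights. Each node may even read all past states, which only strengthens our lower bounds. Secret channels, shared secret keys and a central designer who knows $W$ are excluded.

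The mechanism is \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:acc}
\E_W\|x_T-c(W)\one\|^2\le\epsilon^2\qquad\text{for all }W\in\cW .
\end{equation}
Throughout, $\epsilon>0$ is sufficiently small in terms of $\cW$ and $x_0$, and $K=\log(1/\epsilon)$.

The adversary knows the mechanism, observes $X=(x_0,\dots,x_T)$, and has unlimited computing power. Let $P_W$ be the law of $X$. Unless another prior is specified, probabilities refer to $W$ uniform on $\cW$. A \emph{posterior sample} is an estimate $\hat W$ drawn from the conditional law of $W$ given $X$.

\subsection{Problem of Interest}

The problem in \cite{li} is to slow the decay of the OLS error in $T$. A general mechanism can delay everything by idling, so the meaningful variable is the accuracy reached. We ask how much of $W$ an $\epsilon$-accurate local mechanism can hide from all estimators as $\epsilon\to0$, and which mechanism does so.

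\section{Metric Design for Local Mechanisms}\label{sec:metric}

This section identifies a statistic that no accurate mechanism can hide, and defines two metrics for the rest of the topology.

\subsection{The Potential Is Always Disclosed}

\begin{lemma}\label{le:product}
Let the rows of $W$ be independent, and reveal the scalars $x_1^1,\dots,x_1^n,x_2^1,\dots$ one at a time. At every stage the pairs $(w_i,\xi_i)$ are conditionally independent. Revealing $x_t^i$ changes only the conditional law of $(w_i,\xi_i)$.
\end{lemma}
\begin{proof}
Given the earlier scalars, $x_t^i$ is a function of $(w_i,\xi_i)$. Conditioning a product measure on a function of one factor changes only that factor. The claim follows by induction.
\end{proof}

Subtracting the equations for two potentials gives
\begin{equation}\label{eq:pert}
h(W')-h(W)=R(W')^{-1}(W'-W)h(W).
\end{equation}
If $W$ and $W'$ differ only in row $i$, averaging the entries yields
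\begin{equation}\label{eq:onerow}
c(W')-c(W)=\pi_i(W')\,(w_i'-w_i)^\T h(W).
\end{equation}
Two such matrices therefore have the same consensus value exactly when they have the same potential.

\begin{lemma}\label{le:potential}
Under Assumptions~\ref{as:graph} and~\ref{as:set}, for any $\epsilon$-accurate local mechanism, a posterior sample satisfies $\E\|h(\hat W)-h(W)\|^2\le C\epsilon^2$.
\end{lemma}
\begin{proof}
Let $W'$ be $W$ with row $i$ replaced by $\hat w_i$. By Lemma~\ref{le:product}, $(W',X)$ has the law of $(W,X)$, so $\E|c(W')-c(W)|^2\le4\epsilon^2$. By \eqref{eq:onerow}, $\E|(\hat w_i-w_i)^\T h(W)|^2\le C\epsilon^2$ for every $i$. Now apply \eqref{eq:pert} to $\hat W$.
\end{proof}

\subsection{Two Metrics for the Remaining Weights}

The potential imposes one linear condition on each row, and leaves $|\mathcal E|-n$ degrees of freedom. We measure their protection in two ways.

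\begin{itemize}
\item \textbf{The excess leakage} is $\cL=I(W;X\mid h(W))$.
\item \textbf{The protected radius.} Node $i$ is \emph{$(\Lambda,\delta)$-private at radius $\beta_i\in(0,1]$} if
\begin{equation}\label{eq:dp}
P_W(S)\le e^{\Lambda}P_{W'}(S)+\delta
\end{equation}
for all Borel sets $S$ and all $W,W'\in\cW$ that differ only in row $i$, with $\|w_i-w_i'\|\le\beta_i$ and $c(W)=c(W')$.
\end{itemize}

The second metric is differential privacy with budget $\Lambda\ge0$ and slack $\delta$, restricted to changes that do not affect the consensus value. A trusted center that published only $h(W)$ would be exact, have $\cL=0$, and make every node $(0,0)$-private at every radius. The limits below are thus entirely a cost of decentralization.

\section{Limits of Topology Preservation}\label{sec:limit}

In this section, we reduce the interaction of two nodes to a planar problem, state the key lemma for that problem, and derive the limits from it.

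\subsection{Reduction to Two Lines}\label{sec:reduce}

Take two nodes of $\mathcal V_2$, labeled $1$ and $2$. Let $\bar W$ be $W$ with these two rows reset to their nominal values, and let $\bar h,\bar g_j,\bar\pi,\bar c$ refer to $\bar W$. With $v_i=w_i-w_i^\circ$, put
\begin{equation}\label{eq:ys}
y_1=\frac{v_1^\T\bar h}{1-v_1^\T\bar g_1},\quad
s_1=\frac{v_1^\T\bar g_2}{1-v_1^\T\bar g_1},\qquad
y_2=\frac{v_2^\T\bar h}{1-v_2^\T\bar g_2},\quad
s_2=\frac{v_2^\T\bar g_1}{1-v_2^\T\bar g_2}.
\end{equation}
Since $R(W)=R(\bar W)-e_1v_1^\T-e_2v_2^\T$, substitution shows that
\begin{equation}\label{eq:hz}
h(W)=\bar h+z_1\bar g_1+z_2\bar g_2,\qquad c(W)=\bar c+\bar\pi_1z_1+\bar\pi_2z_2,
\end{equation}
where $z=(z_1,z_2)$ solves
\begin{equation}\label{eq:lines}
z_1=y_1+s_1z_2,\qquad z_2=y_2+s_2z_1 .
\end{equation}
Given the other rows, node $1$ thus holds a line $a=(y_1,s_1)$ in the plane, and node $2$ holds a line $b=(y_2,s_2)$. The potential corresponds to their intersection $z=z(a,b)$, and the slopes are what remains to be hidden. As $\varrho$ is small, $a$ and $b$ lie in $\mathcal B=[-1,1]\times[-\frac12,\frac12]$.

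The map $v_1\mapsto a$ is the near-identity map $v_1\mapsto v_1/(1-v_1^\T\bar g_1)$ followed by a linear map, which is onto by Lemma~\ref{le:generic}. It therefore has a smooth right inverse near the origin. Under the uniform prior, the density of $a$ given the other rows is at most $C$, and it is at least $1/C$ near the origin. The same holds for $b$.

For an estimate $\hat W\in\cW$, define the error matrix
\begin{equation}
\Delta=(\hat W-W)R(W)^{-1},\qquad\text{that is,}\quad \Delta_{ij}=(\hat w_i-w_i)^\T g_j(W).
\end{equation}
Its row norms are comparable to those of $\hat W-W$. Define $\hat s_1$ from $\hat v_1=\hat w_1-w_1^\circ$ by \eqref{eq:ys}, with the same $\bar W$. Direct calculation gives
\begin{equation}\label{eq:slope}
g_2(W)=\frac{s_1\bar g_1+\bar g_2}{(1-v_2^\T\bar g_2)(1-s_1s_2)},\qquad
\Delta_{12}=\frac{(1-\hat v_1^\T\bar g_1)(\hat s_1-s_1)}{(1-v_2^\T\bar g_2)(1-s_1s_2)} .
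\end{equation}
Hence $|\Delta_{12}|$ is within a factor of two of $|\hat s_1-s_1|$. Likewise, $|\Delta_{21}|$ is within a factor of two of $|\hat s_2-s_2|$.

\begin{lemma}\label{le:lines}
There are absolute constants $C_0$ and $M_0$ with the following property. Let $a,b$ be random elements of $\mathcal B$, let $z=z(a,b)$, and let $\cF_0\subseteq\dots\subseteq\cF_\tau$ be $\sigma$-fields. Let $\epsilon,\eta\in(0,1)$ and $M\ge\max\{M_0,\eta^{-1}\log(1/\epsilon)\}$, and let $G$ be an event with $\Pr(G)\ge1-\eta$. Suppose that:
\begin{itemize}
\item[(H1)] Given any $\cF_t$, the lines $a$ and $b$ are independent. At each step, at least one of their conditional laws is unchanged. Given $\cF_0$, both have densities at most $M$.
\item[(H2)] For every interval $J$,
\[
\Pr(G,\,s_1\in J\mid z,b,\cF_\tau)\le M|J|,\qquad \Pr(G,\,s_2\in J\mid z,a,\cF_\tau)\le M|J| .
\]
\item[(H3)] On $G$, the coordinate $z_1$ is within $\epsilon$ of a $\sigma(b)\vee\cF_\tau$-measurable random variable.
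\end{itemize}
Then there are $\cF_\tau$-measurable intervals $I_1,I_2$ such that
\begin{equation}
\Pr(s_1\in I_1,\ s_2\in I_2)\ge1-C_0\eta,\qquad |I_1|\,|I_2|\le\frac{C_0\log M}{\eta^2\log(1/\epsilon)} .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:lines}.
\end{proof}

The proof exploits a mismatch. Given the transcript, the slopes are independent. Given the transcript and $z$, they are negatively correlated, because of the Jacobian $1-s_1s_2$. Their conditional means must therefore vary with $z$ on the scale of the current uncertainty. Condition (H2) makes these means nearly constant on much finer scales. Each time the uncertainty shrinks by a fixed power of $M$, the variation has to be created again, and this uses up conditional variance.

\subsection{Inference Error Analysis}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:graph} and~\ref{as:set} hold. For any $\epsilon$-accurate local mechanism and any $\eta\in(0,1)$, a posterior sample satisfies, with probability at least $1-\eta$,
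\begin{equation}\label{eq:main}
|\Delta_{ij}|\,|\Delta_{ji}|\le\omega:=\frac{C(\cL+\log K)}{\eta^3K}\qquad\text{for all distinct }i,j\in\mathcal V_2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

The inequality applies whether or not $i$ and $j$ are neighbors. On well-connected graphs, it determines all rows except a number that does not grow with $n$.

\begin{corollary}\label{co:rows}
In Theorem~\ref{th:main}, suppose also that $\mathcal G$ is $d$-connected and $d$-regular. With probability at least $1-\eta$, all but at most $2d-1$ nodes satisfy $\|\hat w_i-w_i\|\le C\sqrt\omega$.
\end{corollary}
\begin{proof}
If $d$ off-diagonal entries in row $i$ of $\Delta$ have modulus at most $\sqrt\omega$, then $\|\hat w_i-w_i\|\le C\sqrt\omega$ by Lemma~\ref{le:generic}. Suppose that $m$ rows have fewer such entries. By \eqref{eq:main}, each pair $\{i,j\}$ of them contributes one, namely $\Delta_{ij}$ or $\Delta_{ji}$. Hence $\binom m2\le m(d-1)$, and $m\le2d-1$.
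\end{proof}

On these graphs, a mechanism with $\cL\le K^{o(1)}$ thus lets the adversary recover all but $2d-1$ rows with error at most $K^{-1/2+o(1)}$.

\subsection{Bounds on the Two Metrics}

The next two results require nothing of the local mechanism beyond its accuracy.

\begin{theorem}\label{th:radius}
There is an absolute constant $\delta_0>0$ for which the following holds under Assumptions~\ref{as:graph} and~\ref{as:set}. If an $\epsilon$-accurate local mechanism makes distinct nodes $i,j\in\mathcal V_2$ both $(\Lambda,\delta_0)$-private, at radii $\beta_i$ and $\beta_j$, then
\begin{equation}
\beta_i\beta_j\le Ce^{2\Lambda}\,\frac{\Lambda+\log K}{K}.
\end{equation}
In particular, for fixed $\Lambda$, all but at most one node of $\mathcal V_2$ have protected radius $O(\sqrt{\log K/K})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:radius}.
\end{proof}

\begin{theorem}\label{th:leak}
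Under Assumptions~\ref{as:graph} and~\ref{as:set}, every $\epsilon$-accurate local mechanism has $\cL\ge\log K-C\log\log K$. If $\mathcal G$ is $d$-connected and $d$-regular, then
\begin{equation}\label{eq:leak}
\cL\ge\frac{n(d-1)}{2}\log K-C\log\log K .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:leak}.
\end{proof}

\begin{remark}
The condition $|\mathcal V_2|\ge2$ is necessary. A row with $d_i=1$ is determined by $h$. If all nodes but one have such rows, they can announce them, and the last node can then announce $h$. This mechanism is exact and has $\cL=0$.
\end{remark}

\section{Topology Preservation by Designed Mechanisms}\label{sec:design}

This section gives a simple mechanism that matches the limits above, and a second one that explains the role of $\cL$ in Theorem~\ref{th:main}.

\subsection{One-lag Noise With a Decaying Gain}

Fix $\alpha,\sigma_0>0$. Let the $\theta_t\sim N(0,\sigma_t^2I)$ be independent, with $\sigma_t^2=\sigma_0^2(t+1)^{-\alpha}$, and put $\theta_{-1}=0$. Consider
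\begin{equation}\label{eq:design}
x_{t+1}=x_t+\gamma_t(W-I)x_t+\theta_t-\theta_{t-1},\qquad \gamma_t=\min\Big\{1,\frac{\gamma}{t+1}\Big\}.
\end{equation}
Each node uses only its own state and those of its in-neighbors. With $\gamma_t\equiv1$, this is the one-lag mechanism of \cite{li}.

\begin{theorem}\label{th:design}
Let Assumptions~\ref{as:graph} and~\ref{as:set} hold, and let $\gamma$ be sufficiently large in terms of $\cW$ and $\alpha$. For all $T\ge3$, mechanism \eqref{eq:design} has the following properties, with constants that may also depend on $\alpha,\sigma_0,\gamma$.
\begin{itemize}
\item[i)] $\E_W\|x_T-c(W)\one\|^2\le CT^{-\alpha}$ for all $W\in\cW$.
\item[ii)] For each $\delta\in(0,1)$, every node is $(0,\delta)$-private at radius $\delta/(C\sqrt{\log T})$.
\item[iii)] $\cL\le\frac12(|\mathcal E|-n)\log\log T+C$.
\item[iv)] For every estimator, every $i\in\mathcal V_2$ and every $\eta\in(0,1)$, we have $\|\hat w_i-w_i\|\ge\eta^2/(C\sqrt{\log T})$ with probability at least $1-\eta$.
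\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:design}.
\end{proof}

By i), we can take $K=\frac\alpha2\log T+O(1)$. Part ii) then matches Theorem~\ref{th:radius} up to a factor of order $\sqrt{\log K}$. On $d$-connected, $d$-regular graphs, parts iii) and iv) match Corollary~\ref{co:rows} up to the same factor. On those graphs, iii) and Theorem~\ref{th:leak} also give
\begin{equation}
\inf\cL=\Big(\frac{n(d-1)}2+o(1)\Big)\log\log\frac1\epsilon ,
\end{equation}
where the infimum is over all $\epsilon$-accurate local mechanisms.

\subsection{An Arithmetic Mechanism}\label{sec:arith}

One might expect that disclosing more information can only reduce the inference error, so that $\cL$ could be deleted from \eqref{eq:main}. This is false. Two nodes can give away the trailing digits of their slopes and keep a leading digit.

\begin{theorem}\label{th:arith}
Let Assumptions~\ref{as:graph} and~\ref{as:set} hold, and let $i,j\in\mathcal V_2$ be distinct. For every sufficiently small $\epsilon$, there is an $\epsilon$-accurate local mechanism with $\cL\le CK$ under which every estimator with values in $\cW$ satisfies
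\[
\Pr\big(|\Delta_{ij}|\,|\Delta_{ji}|\ge1/C\big)\ge1/C .
\]
The constant $C$ does not depend on $\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:arith}.
\end{proof}

\section{Conclusions}\label{sec:con}

We studied how well a consensus network can hide its weights from an informed observer, for a known graph and a small neighborhood of a generic row-stochastic matrix. Once two nodes have more than one in-neighbor, no local mechanism can keep the excess leakage bounded as the accuracy improves. With a fixed privacy budget and a small slack, the best radius protected at all nodes is $(\log(1/\epsilon))^{-1/2+o(1)}$. One-lag noise with a decaying gain attains this rate.

Three questions remain: i) whether the factor $\sqrt{\log\log(1/\epsilon)}$ between the bounds on the radius can be removed; ii) what the leakage coefficient is on general graphs; iii) whether the posterior sample can be replaced by an efficient estimator.

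\appendix

\subsection{Proof of Lemma \ref{le:generic}}\label{ap:generic}
\begin{proof}
For fixed $W$, the map $x_0\mapsto h$ is a linear bijection. So for almost every $x_0$, the vector $h$ avoids any given finite family of proper subspaces. For $j\ne i$, \eqref{eq:basic} gives
\begin{equation}\label{eq:nonzero}
(w_i-e_i)^\T g_j=\pi_j\neq0 .
\end{equation}
As $w_i-e_i\in\mathcal T_i$, the form $g_j$ is nonzero on $\mathcal T_i$. This proves i). For ii), it likewise suffices to show that, for almost every $W$ and each $d$-set $S\not\ni i$, the vectors $g_j$ $(j\in S)$ are independent on $\mathcal T_i$.

Let $H_{kj}$ be the probability that the Markov chain $W$, started at $k$, first visits $S$ at $j$. By Menger's theorem, there are $d$ vertex-disjoint paths from $\mathcal N_i$ to $S$, with trivial paths allowed. Let the chain follow these paths deterministically, and keep positive weights in the other rows. Then $S$ is reachable from every node, and the block $(H_{kj})_{k\in\mathcal N_i,\,j\in S}$ is a permutation matrix. The determinant of this block is thus a nonzero rational function of the weights, so the block is invertible for almost every $W$.

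Suppose that $v\in\mathcal T_i$ is orthogonal to $g_j$ for all $j\in S$. Since $R\one=\one$, these vectors and $\one$ span all $u$ for which $(I-W)u$ is constant outside $S$. This includes the columns of $H$, so $v^\T H=0$. Write $v=t(w_i-e_i)+v'$ with $v'$ supported on $\mathcal N_i$. As $(w_i-e_i)^\T H=0$, invertibility of the block gives $v'=0$. Then $t=0$ by \eqref{eq:nonzero}.
\end{proof}

\subsection{Proof of Lemma \ref{le:lines}}\label{ap:lines}
\begin{proof}
In this proof, $C$ is absolute, $M_0$ is large enough to absorb such constants, and $|\cdot|$ is the maximum norm on $\mathbb R^2$. Note that $1-s_1s_2\in[\frac34,\frac54]$ and $|z|\le2$. The lines $b$ that meet a given line $a$ within a segment of length $l$ form a set of area at most $Cl$ in $\mathcal B$. The same holds with $a$ and $b$ exchanged.

\begin{itemize}\item \textit{Part 1: An estimate for three lines.}\end{itemize}

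Fix $t$ and condition on $\cF_t$. Let $\mu_1,\mu_2$ be the laws of $a,b$. Let $f_i$ be the upper Lebesgue derivative of $\mu_i$. It is a density of the absolutely continuous part, and it equals $\infty$ almost everywhere for the singular part. Put $\psi(a,b)=\Pr(G\mid a,b,\cF_t)$, and call a pair \emph{good} if $\psi(a,b)\ge\frac12$. Below, $a,a'\sim\mu_1$ and $b,b'\sim\mu_2$ are independent. With the convention $\infty\cdot0=0$, we claim that
\begin{equation}\label{eq:triple}
\E\big[f_1(a)\,|z(a,b)-z(a,b')|\,;\ (a,b)\text{ and }(a,b')\text{ good}\big]\le CM^2 .
\end{equation}

Fix $b,b'$. Put $u=z_1(a,b)$, $u'=z_1(a,b')$ and $D=|z(a,b)-z(a,b')|$. Let $\nu,\nu'$ be the laws of $u,u'$. Both points lie on $a$, so $D=|z_2(a,b)-z_2(a,b')|$. The gradient of $u$ with respect to $(y_1,s_1)$ is $(1,z_2(a,b))/(1-s_1s_2)$. Hence, on $\{D>0\}$, the map $a\mapsto(u,u')$ has Jacobian comparable to $D$. It is injective there, because two distinct points determine a line.

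By the tower property, (H2) also holds at time $t$. It says that $\psi(a,b)\mu_1(da)\le M\nu(du)\,ds_1$ in the coordinates $(u,s_1)$, and similarly for $b'$. Let $\tilde\mu$ be the restriction of $\mu_1$ to the set where $D>0$ and both pairs are good. In the coordinates $(u,u')$,
\[
\tilde\mu\le CMD^{-1}\,\nu(du)\,du',\qquad \tilde\mu\le CMD^{-1}\,du\,\nu'(du') .
\]
Both marginals of $\tilde\mu$ are therefore absolutely continuous. So we may replace $\nu,\nu'$ in these bounds by their absolutely continuous parts, with densities $p,p'$. Then $\tilde\mu$ has a density $q(u,u')$, which is comparable to $f_1/D$ on the set in question, and $q^2D^2\le CM^2p(u)p'(u')$. It follows that
\[
\int f_1D\,d\tilde\mu\le C\iint q^2D^2\,du\,du'\le CM^2 .
\]
This proves \eqref{eq:triple}. The version with the two nodes exchanged holds by symmetry.

\begin{itemize}\item \textit{Part 2: The conditional laws have a common scale and center.}\end{itemize}

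Let $r_i\ge0$ be the least number with $\mu_i\{1/f_i\le r_i\}\ge0.9$, and put $r=\max\{r_1,r_2\}$. Since $\mu_i\{1/f_i\ge r_i\}\ge0.1$,
\begin{equation}\label{eq:area}
\mu_i(A)\ge0.95\quad\Longrightarrow\quad r_i\le20\operatorname{area}(A).
\end{equation}
Assume in this part that $\Pr(G\mid\cF_t)\ge1-10^{-4}$.

Call $(a,b,b')$ \emph{exceptional} if both pairs are good and $f_1(a)|z(a,b)-z(a,b')|>M^4$. Define exceptional triples $(b,a,a')$ symmetrically. By \eqref{eq:triple}, each type has probability at most $CM^{-2}$. Call $a$ \emph{regular} if $\Pr(G\mid a,\cF_t)\ge0.99$ and, given $a$, each type has probability at most $0.01$. By Markov's inequality, the first condition fails on $\mu_1$-measure at most $0.01$, and the second on $\mu_1$-measure at most $1/M$. Define regular lines $b$ in the same way.

A regular $a$ forms a good pair with $b$ with probability at least $0.98$. Thus
\begin{equation}\label{eq:close}
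\Pr\big(|z(a,b)-z(a,b')|\le M^4/f_1(a)\ \big|\ a\big)\ge0.95 .
\end{equation}
Fixing a suitable $b'$ and using \eqref{eq:area} gives $r_2\le M^5/f_1(a)$. Some regular $a$ has $1/f_1(a)\le r_1$, so $r_2\le M^5r_1$. Together with the symmetric statements, this yields
\begin{equation}\label{eq:scale}
\min\{r_1,r_2\}\ge M^{-5}r,\qquad 1/f_1(a)\ge M^{-10}r\quad\text{for regular }a .
\end{equation}

By \eqref{eq:close}, the distance $|z(a,b)-z(a,b')|$ exceeds $M^4r$ with probability at most $0.02+0.1+0.05=0.17$. The same holds for $|z(a,b')-z(a',b')|$. Hence some point $z^*$ satisfies $\Pr(|z-z^*|\le2M^4r)\ge0.66$. The coordinatewise lower median $\bar z$ of $z$ is then within $2M^4r$ of $z^*$.

Now fix a regular $a$. We can choose $(a',b)$ such that $(a,b)$ and $(a',b)$ are good, $(b,a,a')$ is not exceptional, $1/f_2(b)\le r$, and $|z(a',b)-z^*|\le2M^4r$. Indeed, the failure probabilities sum to at most $0.02+0.0002+0.01+0.1+0.34<1$. For this choice, $|z(a,b)-\bar z|\le5M^4r$. Therefore
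\begin{equation}\label{eq:center}
|y_1+s_1\bar z_2-\bar z_1|\le M^5r\quad\text{for regular }a .
\end{equation}
The analogues of \eqref{eq:scale} and \eqref{eq:center} hold for regular $b$.

\begin{itemize}\item \textit{Part 3: The process passes through many scales.}\end{itemize}

Write $r(t)$ for $r$ at time $t$. Let $G^*$ be the event that, for all $t$,
\[
\Pr(G\mid\cF_t)\ge1-10^{-4},\qquad \Pr(G\mid a,\cF_t)\ge0.99,\qquad \Pr(G\mid b,\cF_t)\ge0.99 .
\]
Doob's maximal inequality gives $\Pr(G^*)\ge1-C\eta$. By (H1), $r(0)\ge1/M$, and one of $r_1,r_2$ is unchanged at each step. On $G^*$, \eqref{eq:scale} therefore gives $r(t+1)\ge M^{-5}r(t)$. Also on $G^*$, condition (H3) with a suitable fixed $b$ shows that the final $\mu_1$ gives mass at least $0.95$ to a set of area at most $C\epsilon$. By \eqref{eq:area} and \eqref{eq:scale}, $r(\tau)\le M^6\epsilon$.

Let $N$ be the largest integer with $M^{-120N}\ge M^6\epsilon$. If $N<2$, the lemma holds with $I_1=I_2=[-\frac12,\frac12]$. Otherwise,
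\begin{equation}\label{eq:N}
\frac{\log(1/\epsilon)}{C\log M}\le N\le\eta M .
\end{equation}
For $1\le k\le N$, let $\tau_k$ be the first time at which $r(t)\le M^{-120k}$, or $\tau$ if there is none. On $G^*$, we have $M^{-120k-5}\le r(\tau_k)\le M^{-120k}$. Put $\ell_k=M^{5-120k}$. Let $\bar z^k$ and $f_i^k$ be the median and the derivatives at time $\tau_k$, and define
\[
A_k=\{a:\ |y_1+s_1\bar z_2^k-\bar z_1^k|\le\ell_k,\ \ f_1^k(a)\le M^{20}/\ell_k\}.
\]
Define $B_k$ symmetrically. On $G^*$, these sets contain all lines that are regular at time $\tau_k$. Let
\[
S_k=\{a\in A_1\cap\dots\cap A_k,\ \ b\in B_1\cap\dots\cap B_k\}.
\]
The first regularity condition holds at all times on $G^*$. Consequently,
\begin{equation}\label{eq:survive}
\Pr(S_N)\ge1-C\eta-2N/M\ge1-C\eta .
\end{equation}

Put $\cH_k=\cF_{\tau_k}\vee\sigma(S_1,\dots,S_k)$. Given $\cF_{\tau_k}$, the event $S_k$ is a product set. So on $S_k$, the lines are independent given $\cH_k$ and have densities. Define
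\[
m_k^i=\E[s_i\mid z,\cH_k],\qquad V_k^i=\Var(s_i\mid z,\cH_k),\qquad U_k^i=\Var(s_i\mid\cH_k).
\]
For each $i$, the sequence $(m_k^i)_k$ is a martingale.

\begin{itemize}\item \textit{Part 4: The moments at one scale are known at the next.}\end{itemize}

For $k<N$, we construct $\cH_{k+1}$-measurable variables $\hat m_k^i\in[-\frac12,\frac12]$ and $\hat V_k^i\in[0,\frac14]$ such that
\begin{equation}\label{eq:predict}
\E\big[\ind_{S_{k+1}}\big(|m_k^i-\hat m_k^i|+|V_k^i-\hat V_k^i|\big)\big]\le M^{-4}.
\end{equation}
Condition on $\cF_{\tau_k}$. Translate $\bar z^k$ to the origin and dilate the plane by $1/\ell_k$, which preserves slopes. Restrict the two laws to the sets defining $S_k$, without normalizing. They now have densities $\tilde f_i\le M^{20}$, supported in $\mathcal B$ and of mass at most one. For $\varphi\in\{1,s_1,s_2,s_1^2,s_2^2\}$, put
\begin{equation}\label{eq:pphi}
p_\varphi(z)=\iint\varphi\,\tilde f_1(z_1-s_1z_2,s_1)\,\tilde f_2(z_2-s_2z_1,s_2)\,(1-s_1s_2)\,ds_1ds_2 .
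\end{equation}
Since $dy_1dy_2=(1-s_1s_2)\,dz$, we have $\E[\varphi\mid z,\cH_k]=p_\varphi(z)/p_1(z)$ on $S_k$.

Consider $F(z)=\int\Phi(z_1-sz_2,s)\,ds$, where $\Phi(y,s)=s^j\tilde f_1(y,s)$ and $0\le j\le3$. The Fourier transform in $z_1$ of $F(z+u)-F(z)$ is
\[
\int e^{-\mathrm i\zeta sz_2}\big(e^{\mathrm i\zeta(u_1-su_2)}-1\big)\widehat\Phi(\zeta,s)\,ds .
\]
Plancherel's theorem in $z_2$ produces a factor $2\pi/|\zeta|$, which is canceled by the bound $|e^{\mathrm ix}-1|^2\le2|x|$. Integrating in $\zeta$ gives
\[
\|F(\cdot+u)-F\|_{L^2}^2\le C|u|\,\|\Phi\|_{L^2}^2\le CM^{20}|u| .
\]
Also $|F|\le M^{20}$, and the same bounds hold for the second line. Each $p_\varphi$ is a difference of two products of such functions, and is supported in $[-2,2]^2$. By the Cauchy--Schwarz inequality,
\[
\|p_\varphi(\cdot+u)-p_\varphi\|_{L^1}\le CM^{30}|u|^{1/2}\qquad(|u|\le1).
\]
Let $\bar p_\varphi$ be obtained by averaging $p_\varphi$ over the squares of a grid of side $M^{-70}$. Then $\|p_\varphi-\bar p_\varphi\|_{L^1}\le CM^{-5}$. Since $|\bar p_\varphi|\le\bar p_1$, and with $0/0=0$,
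\[
\int p_1\Big|\frac{p_\varphi}{p_1}-\frac{\bar p_\varphi}{\bar p_1}\Big|\,dz\le\|p_\varphi-\bar p_\varphi\|_{L^1}+\|p_1-\bar p_1\|_{L^1}\le CM^{-5}.
\]
On $S_{k+1}$, we have $|z-\bar z^{k+1}|\le2M^{-120}$ in the present coordinates. The two points lie in the same square unless $z$ is this close to a grid line. As $p_1\le CM^{40}$, that happens on $S_k$ with probability at most $CM^{40-120+70}=CM^{-10}$. Evaluating the moments $\bar p_\varphi/\bar p_1$ at $\bar z^{k+1}$ thus gives a mean and a variance that satisfy \eqref{eq:predict}.

\begin{itemize}\item \textit{Part 5: Each scale uses up variance.}\end{itemize}

By \eqref{eq:pphi}, on $S_k$ the law of $(s_1,s_2)$ given $(z,\cH_k)$ has the form $Z^{-1}(1-s_1s_2)\,\nu_1(ds_1)\nu_2(ds_2)$, where $\nu_1,\nu_2$ are probability measures and $Z\in[\frac34,\frac54]$. Expanding the moments gives
\[
\Cov(s_1,s_2\mid z,\cH_k)=-Z^{-2}\Var(\nu_1)\Var(\nu_2)\le-V_k^1V_k^2/C .
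\]
The inequality holds because the density with respect to $\nu_1\otimes\nu_2$ is at most $5/3$. On the other hand, $\Cov(s_1,s_2\mid\cH_k)=0$ on $S_k$. The law of total covariance shows that, on $S_k$,
\begin{equation}\label{eq:cov}
\E[V_k^1V_k^2\mid\cH_k]\le C\Cov(m_k^1,m_k^2\mid\cH_k)\le C\sqrt{\Var(m_k^1\mid\cH_k)\Var(m_k^2\mid\cH_k)} .
\end{equation}

Define
\[
P_k=\E\Big[\ind_{S_k}\sqrt{U_k^1U_k^2}\Big],\qquad Q_k=\E\Big[\ind_{S_k}\sqrt{V_k^1V_k^2}\Big].
\]
Conditional variances are supermartingales. By the Cauchy--Schwarz inequality, both sequences are therefore nonincreasing. On $[0,\frac14]^2$, let
\[
\lambda(v_1,v_2)=\sqrt{\frac{v_2+M^{-2}}{v_1+M^{-2}}} .
\]
The functions $\lambda$ and $1/\lambda$ are bounded by $M$ and are $CM^3$-Lipschitz. They satisfy
\begin{equation}\label{eq:lambda}
\lambda v_1+v_2/\lambda\le2\sqrt{v_1v_2}+2/M .
\end{equation}

First take $\hat\lambda=\lambda(\hat V_k^1,\hat V_k^2)$, which is $\cH_{k+1}$-measurable. The inequality of arithmetic and geometric means gives
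\[
2P_{k+1}\le\E\big[\ind_{S_{k+1}}\big(\hat\lambda(s_1-\hat m_k^1)^2+\hat\lambda^{-1}(s_2-\hat m_k^2)^2\big)\big].
\]
By \eqref{eq:predict}, removing the hats costs at most $C/M$. Now enlarge $S_{k+1}$ to $S_k$, condition on $(z,\cH_k)$, and use \eqref{eq:lambda}. This gives
\begin{equation}\label{eq:rec1}
P_{k+1}\le Q_k+C/M .
\end{equation}

Next take $\lambda_k=\lambda(U_k^1,U_k^2)$. For $k<j\le N$, Jensen's inequality, \eqref{eq:cov} and \eqref{eq:predict} give
\begin{align*}
Q_j^2\le\E[\ind_{S_j}V_j^1V_j^2]
&\le C\,\E\big[\ind_{S_j}\big(\lambda_k(m_j^1-\hat m_{j-1}^1)^2+\lambda_k^{-1}(m_j^2-\hat m_{j-1}^2)^2\big)\big]\\
&\le C\,\E\big[\ind_{S_k}\big(\lambda_k(m_j^1-m_{j-1}^1)^2+\lambda_k^{-1}(m_j^2-m_{j-1}^2)^2\big)\big]+CM^{-3}.
\end{align*}
Martingale increments are orthogonal, so $\sum_{j>k}\E[(m_j^i-m_{j-1}^i)^2\mid\cH_k]\le U_k^i$. Sum over $k<j\le k+l$, and use \eqref{eq:lambda} and $N\le M$. This gives
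\begin{equation}\label{eq:rec2}
l\,Q_{k+l}^2\le C(P_k+1/M)\qquad(k+l\le N).
\end{equation}

Put $\tilde P_k=P_k+1/N$. For $2\le k\le N/2$, combine \eqref{eq:rec1} at index $2k-1$ with \eqref{eq:rec2} for $l=k-1$. We obtain $\tilde P_{2k}^2\le C\tilde P_k/k$, that is,
\[
(2k\tilde P_{2k})^2\le C\,k\tilde P_k .
\]
Since $2\tilde P_2\le2$, induction bounds $k\tilde P_k$ by an absolute constant for all powers of two up to $N$. By monotonicity, $P_N\le C/N$.

Finally, let $\hat s_i$ and $\hat\sigma_i^2$ be the mean and variance of $s_i$ conditioned on $\cF_{\tau_N}$ and on the event $S_N$. Set them to zero where that event has conditional probability zero. They are $\cF_\tau$-measurable, and $\hat\sigma_i^2=U_N^i$ on $S_N$. Let $I_i$ have center $\hat s_i$ and radius $\hat\sigma_i/\sqrt\eta$, unless $\hat\sigma_1\hat\sigma_2>C/(\eta N)$, in which case take single points. The inequalities of Chebyshev and Markov, with \eqref{eq:N} and \eqref{eq:survive}, give the conclusion.
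\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}
\begin{proof}
We may assume that $\cL<\infty$ and $\eta\ge\epsilon$, since $\Delta$ is bounded and the claim is otherwise trivial. Fix two nodes as in Section~\ref{sec:reduce}. Let $\cF_0$ be generated by the other rows, and then reveal the scalars of $X$ one at a time. By Lemma~\ref{le:product}, (H1) holds for $M\ge C$.

On the line $b$, \eqref{eq:hz} reads $c(W)=\bar c+\bar\pi_2y_2+(\bar\pi_1+\bar\pi_2s_2)z_1$. The last coefficient is bounded away from zero. By \eqref{eq:acc}, $|x_T^1-c(W)|\le\sqrt\epsilon$ with probability at least $1-\epsilon$. On this event, (H3) holds with $C\sqrt\epsilon$ in place of $\epsilon$.

Let $W_{-1}$ denote all rows except the first. Given $W_{-1}$, knowing $h$ is equivalent to knowing $z_1\in[-2,2]$, and $(z_1,s_1)$ has a bounded density. So the law of $s_1$ given $(h,W_{-1})$ has expected relative entropy at most $C$ with respect to the uniform law on $[-\frac12,\frac12]$. Conditioning also on $X$ adds $I(s_1;X\mid h,W_{-1})$, which is at most $\cL$ by the chain rule. The law of $s_1$ given $(h,W_{-1},X)$ therefore has a density $p$, and $\E\log^+p(s_1)\le\cL+C$. Choose
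\[
\log M=C(\cL+\log K)/\eta .
\]
Then $p(s_1)\le M$ with probability at least $1-\eta$, and likewise for node $2$.

Let $G$ be the intersection of these two events with the accuracy event. Then $\Pr(G)\ge1-3\eta$, and (H2) follows from the tower property. Lemma~\ref{le:lines} gives intervals that contain $s_1,s_2$ with probability at least $1-C\eta$, and whose lengths have product at most $C(\cL+\log K)/(\eta^3K)$.

The intervals depend only on $X$ and the other rows. By Lemma~\ref{le:product}, replacing $w_1,w_2$ by $\hat w_1,\hat w_2$ preserves the law of $(W,X)$. So the intervals also contain $\hat s_1,\hat s_2$ with probability at least $1-C\eta$. Apply \eqref{eq:slope}, take a union bound over the pairs of nodes, and rescale $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:radius}}\label{ap:radius}
\begin{proof}
Label the nodes $1$ and $2$. We may assume that $\beta_1,\beta_2\ge1/K$. Fix the other rows at their nominal values. Draw the two lines independently, with $(y_i,s_i)$ uniform on $[-\kappa,\kappa]\times[-\kappa\beta_i,\kappa\beta_i]$, and realize them as rows by the right inverses of Section~\ref{sec:reduce}. For a small constant $\kappa$, the resulting matrices lie in $\cW$. Two values of $a$ with the same $(z,b)$ give the same consensus value, and their rows are at distance at most $\beta_1$. Hence \eqref{eq:dp} applies to them.

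Let $\eta$ be a small absolute constant, and set $\delta_0=\eta$. Let $P$ be the law of $(s_1,z,b,X)$. Let $Q$ be the law obtained by redrawing $s_1$ given $(z,b)$, independently of $X$. Averaging \eqref{eq:dp} gives $P(S)\le e^\Lambda Q(S)+\eta$ for all $S$. Apply this to the set $S$ where $dP/dQ>2e^\Lambda$, including the singular part of $P$. We get $P(S)\le P(S)/2+\eta$, so $P(S)\le2\eta$.

Given $b$, the density of $(z_1,s_1)$ is at most $C/\beta_1$. The density of $z_1$ at its realized value is at least $\eta/4$ with probability at least $1-\eta$. Argue in the same way for node $2$, and intersect all these events with the accuracy event of Appendix~\ref{ap:main}. This gives an event $G$ with $\Pr(G)\ge1-7\eta$ and
\begin{equation}\label{eq:dpdens}
\Pr(G,\,s_1\in J\mid z,b,X)\le Ce^\Lambda|J|/\beta_1,\qquad
\Pr(G,\,s_2\in J\mid z,a,X)\le Ce^\Lambda|J|/\beta_2 .
\end{equation}

Lemma~\ref{le:lines} applies with $M=Ce^\Lambda K$. If $\eta$ is small enough, it gives intervals determined by $X$ such that
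\[
\Pr(G,\ s_1\in I_1,\ s_2\in I_2)\ge\tfrac12,\qquad |I_1||I_2|\le\omega':=C(\Lambda+\log K)/K .
\]
For each $X$, at least one index satisfies $|I_i|/\beta_i\le\sqrt{\omega'/(\beta_1\beta_2)}$. By \eqref{eq:dpdens}, it follows that $\frac12\le Ce^\Lambda\sqrt{\omega'/(\beta_1\beta_2)}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:leak}}\label{ap:leak}
\begin{proof}
Omit one off-diagonal weight in each row, and collect the other edge weights in $\vartheta\in[0,1]^{|\mathcal E|-n}$. By \eqref{eq:basic},
\[
\sum_{j\in\mathcal N_i}w_{ij}(h_i-h_j)=x_0^i-\tfrac1n\one^\T h .
\]
The entries of $h$ are distinct, so the omitted weights are smooth functions of $(h,\vartheta)$. Thus $(h,\vartheta)$ are smooth coordinates on a neighborhood of $\cW$, and the prior has a bounded density in them.

We may assume that $\cL\le|\mathcal E|\log K$. Apply Theorem~\ref{th:main} with $\eta=1/\log K$, so that we can take $\omega=C(\log K)^4/K$. The pair $(W,\hat W)$ is exchangeable, so the theorem also holds for $\Delta'=(W-\hat W)R(\hat W)^{-1}$. Let $A$ be the event that $W\in\cW$ and $|\Delta'_{ij}\Delta'_{ji}|\le\omega$ for all distinct $i,j\in\mathcal V_2$.

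Let $P$ be the law of $(h,\hat W,\vartheta)$. Let $Q$ be the product of the law of $(h,\hat W)$ and the uniform law on the cube. Data processing and the bounded prior density give $\KL(P\|Q)\le\cL+C$. Data processing for the event $A$ then gives
\begin{equation}\label{eq:fano}
\cL+C\ge(1-\eta)\log\frac1{Q(A)} .
\end{equation}

Fix $(h,\hat W)$. The part of $\vartheta$ in row $i$ parametrizes an affine hyperplane on which $w_i^\T h$ is constant. By Lemma~\ref{le:generic}~i), for $i\in\mathcal V_2$ and $j\ne i$, the entry $\Delta'_{ij}$ is an affine function on this hyperplane with gradient bounded away from zero. A single pair of nodes thus gives $Q(A)\le C\omega\log(1/\omega)$. With \eqref{eq:fano}, this proves the first claim.

Now let $\mathcal G$ be $d$-connected and $d$-regular. For $i\neq j$, let $t_{ij}$ be the least integer power of two that is at least $\max\{|\Delta'_{ij}|,\omega\}$. On $A$, we have $t_{ij}t_{ji}\le C\omega$, and there are at most $(C\log K)^{n^2}$ possible arrays $(t_{ij})$. Fix one. By Lemma~\ref{le:generic}~ii), row $i$ is confined to a set of volume at most $C\prod_{j\in J}t_{ij}$, for every $(d-1)$-set $J\not\ni i$. Take the geometric mean over $J$ and multiply over $i$. The volume for this array is at most
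\[
C\prod_{i\ne j}t_{ij}^{(d-1)/(n-1)}\le C\omega^{n(d-1)/2}.
\]
Hence $Q(A)\le(C\log K)^{n^2}\omega^{n(d-1)/2}$, and \eqref{eq:fano} yields \eqref{eq:leak}.
\end{proof}

\subsection{Proof of Theorem \ref{th:design}}\label{ap:design}
\begin{proof}
The estimates below are uniform on the larger set $\cW^+$, defined like $\cW$ with radius $2\varrho$.

\begin{itemize}\item \textit{Part 1: State deviation.}\end{itemize}

Put $u_t=\sum_{s\le t}\gamma_sx_s$. Summing \eqref{eq:design} and using \eqref{eq:basic},
\begin{equation}\label{eq:regress}
x_{t+1}=x_0+(W-I)u_t+\theta_t=c\one+(W-I)(u_t-h)+\theta_t .
\end{equation}
Let $\Pi=I-\one\pi^\T$ and $q_t=\Pi(u_t-h)$. Then
\[
q_{t+1}=\big((1-\gamma_{t+1})I+\gamma_{t+1}W\big)q_t+\gamma_{t+1}\Pi\theta_t .
\]
Write $\|q\|_\pi^2=\sum_i\pi_iq_i^2$. Jensen's inequality gives $\|Wq\|_\pi\le\|q\|_\pi$. Equality forces $q$ to be constant on every set $\mathcal N_i\cup\{i\}$, and hence constant. By compactness, there is $\kappa\in(0,1)$ such that $\|Wq\|_\pi\le(1-\kappa)\|q\|_\pi$ whenever $W\in\cW^+$ and $\pi^\T q=0$. Therefore
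\[
\E\|q_{t+1}\|_\pi^2\le(1-\kappa\gamma_{t+1})\E\|q_t\|_\pi^2+\gamma_{t+1}^2\sigma_t^2 .
\]
Choose $\gamma>(1+\alpha)/\kappa$. Since $\prod_{s<k\le t}(1-\kappa\gamma_k)\le C((s+1)/(t+1))^{\kappa\gamma}$, iteration gives $\E\|q_t\|^2\le C(t+1)^{-1-\alpha}$. As $(W-I)(u_t-h)=(W-I)q_t$, \eqref{eq:regress} proves i).

\begin{itemize}\item \textit{Part 2: Privacy and leakage.}\end{itemize}

Let $W,W'\in\cW^+$ have the same potential. Then $W-W'$ annihilates $h$ and $\one$, so $(W-W')u_t=(W-W')q_t$. The vector $u_t$ is a function of the observed past. By \eqref{eq:regress} and the chain rule,
\begin{equation}\label{eq:kl}
\KL(P_W\|P_{W'})=\sum_{t<T}\frac{\E_W\|(W-W')q_t\|^2}{2\sigma_t^2}\le C\|W-W'\|^2\log T .
\end{equation}
The pairs in \eqref{eq:dp} have equal potentials, so Pinsker's inequality proves ii).

For iii), we use a covering argument as in \cite{yang}. The matrices in $\cW$ with a given potential form a bounded subset of an affine space of dimension $|\mathcal E|-n$. This subset has a $(\log T)^{-1/2}$-net with at most $C(\log T)^{(|\mathcal E|-n)/2}$ points. Let $\bar P$ be the uniform mixture of the laws $P_{W'}$ over the net. By \eqref{eq:kl}, $\KL(P_W\|\bar P)$ is at most $C$ plus the logarithm of the size of the net. Its average bounds $\cL$ from above.

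\begin{itemize}\item \textit{Part 3: Error of an arbitrary estimator.}\end{itemize}

Use the coordinates $(h,\vartheta)$ of Appendix~\ref{ap:leak}. Since $d_i\ge2$, some coordinate $\vartheta_1$ belongs to row $i$. Let $W_t$ be obtained by increasing it by $t\in[0,l]$, with the other coordinates fixed. For small $l$, we have $W_t\in\cW^+$. For any $\rho>0$, \eqref{eq:kl} and Pinsker's inequality give
\[
P_W(|\hat\vartheta_1-\vartheta_1|\le\rho)\le P_{W_t}(|\hat\vartheta_1-\vartheta_1|\le\rho)+Cl\sqrt{\log T}.
\]
Average over $t$ and $W$, bound the prior density by $C$, and change variables from $W$ to $W_t$. For fixed $W_t$ and a fixed estimate, the event on the right confines $t$ to an interval of length $2\rho$. The averaged probability is thus at most $C\rho/l+Cl\sqrt{\log T}$. Taking $l=\eta/(2C\sqrt{\log T})$ and $\rho=\eta l/(2C)$, with $C$ large, proves iv).
\end{proof}

\subsection{Proof of Theorem \ref{th:arith}}\label{ap:arith}
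\begin{proof}
Label the nodes $1$ and $2$, and put $\epsilon'=\epsilon/C$. A node announces a number by taking it as its state, and otherwise keeps its state fixed. Every other node announces a nearest point to its row in an $\epsilon'$-net of polynomial size in $1/\epsilon'$. Define the lines \eqref{eq:lines} using the announced rows. Fix a large odd integer $m$ and put $\kappa=2/m$, so that both line densities are at least $1/C$ on $[-10\kappa,10\kappa]^2$.

\begin{itemize}\item \textit{Part 1: Reduction to integer equations.}\end{itemize}

Nodes $1$ and $2$ draw private fair bits $\chi_1,\chi_2$. Node $1$ announces $t_1$, the rounding of $s_1-\kappa\chi_1$ to $\epsilon'\mathbb Z$. Node $2$ announces $t_2$, the rounding to $\epsilon'\mathbb Z$ of the solution $t$ of
\[
\frac{s_2}{1-t_1s_2}=t+\kappa\chi_2(1-\kappa t).
\]
Introduce the public coordinates
\[
p_1=\frac{(1-\kappa t_2)(z_1-t_1z_2)}{\epsilon'},\qquad p_2=\frac{z_2-t_2(z_1-t_1z_2)}{\epsilon'} .
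\]
After the parameters of each line are changed by $O(\epsilon')$, the equations \eqref{eq:lines} become
\begin{equation}\label{eq:integer}
mp_1-2\chi_1p_2=k_1,\qquad mp_2-2\chi_2p_1=k_2 .
\end{equation}
Here $k_1$ is the nearest integer to $m(1-\kappa t_2)^{1-\chi_1}y_1/\epsilon'$, and $k_2$ is the nearest integer to $my_2/((1-t_1s_2)\epsilon')$. Node $i$ knows $k_i$.

\begin{itemize}\item \textit{Part 2: Solving from the last digit to the first.}\end{itemize}

The solution $p$ of \eqref{eq:integer} is rational, with denominators dividing the odd number $m^2(m^2-4)$. Its residues modulo $2^l$ are therefore defined. From $p_2\bmod2^l$, node $1$ computes and announces
\[
p_1\equiv m^{-1}(k_1+2\chi_1p_2)\pmod{2^{l+1}} .
\]
Node $2$ acts symmetrically, and both start from $l=0$. The integers $m^2(m^2-4)p_i$ have size $O(1/\epsilon')$, so $O(K)$ rounds determine $p$. All nodes then compute $z$ and move to the value given by \eqref{eq:hz}, with error $O(\epsilon')$.

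The trajectory is a function of the announced rows and of $(t_1,t_2,p)$. It takes $\epsilon^{-O(1)}$ values, so $\cL\le CK$.

\begin{itemize}\item \textit{Part 3: Both bits survive.}\end{itemize}

Condition on the announced rows. Consider the outcomes with $p\in\mathbb Z^2$ and with $|t_i|,\epsilon'|p_i|\le\kappa$ for $i=1,2$. Their number is comparable to $(\epsilon')^{-4}$. For each of them and each of the four values of $(\chi_1,\chi_2)$, \eqref{eq:integer} determines integers $k_1,k_2$. These data correspond, for each line, to a cell of area comparable to $(\epsilon')^2$ inside $[-10\kappa,10\kappa]^2$. Each such combination thus has probability comparable to $(\epsilon')^4$.

It follows that, with probability at least $1/C$, all four bit patterns have posterior probability at least $1/C$. The two values of $\chi_i$ give slopes at least $\kappa/2$ apart. Any estimate therefore misses both slopes by at least $\kappa/4$ with probability at least $1/C$. Rounding the other rows changes $g_1$ and $g_2$ by only $O(\epsilon')$, so \eqref{eq:slope} completes the proof.
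\end{proof}

\end{document}
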